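# Gradient Accumulation in Decoupled Learning: Stable Learning Rates on Least Squares Can Follow Any Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulated decoupled learning (ADL) splits a network into $K$ pipelined modules and averages $M$ gradients before each update. Increasing $M$ lowers the staleness of every delayed module. We ask what this implies for the stable learning rate of a fixed problem, and answer the question for least squares with exact gradients, a constant learning rate and momentum $\beta\in[0,1)$. Normalize the smoothness constant to $1$. We prove that positive numbers $a_1,\dots,a_N$ are the stability thresholds of some problem at $M=1,\dots,N$ if and only if $a_1\le 2(1+\beta)$. For fixed $N$ and $\beta$, a split size polynomial in these numbers and their reciprocals is necessary and sufficient. If none exceeds $2(1+\beta)$, the smallest split size is $\Theta(1/\min_M a_M)$. Consequently, ADL can converge for any chosen subset of $\{1,\dots,N\}$ and diverge for the other values of $M$. Even with separately tuned learning rates, its asymptotic costs can approximate any prescribed ratios.

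## I. Introduction

A deep network can be trained in parallel by cutting it depth-wise into modules and giving each module to one worker. Decoupled learning with delayed gradients [2] keeps the workers busy by letting them process different batches. The gradients of the early modules are then stale, and the staleness grows with the split size $K$.

Zhuang, Lin and Toh [1] address this with gradient accumulation (GA). In their method, ADL, each module averages $M$ gradients before updating, so module $k$ has average staleness $2(K-k)/M$. Their convergence bound decreases with $M$, and their ablation contains a network that diverges at $M=1$ and trains at $M=2$. They conclude that a larger $M$ helps optimization.

A bound over a class of problems does not compare two values of $M$ on the same problem. That comparison is what a user needs, and it is the natural way to strengthen [1]. One might hope that a learning rate which is stable at $M$ stays stable at $M+1$, perhaps after division by a constant. A weaker hope is that $M$ is safe whenever both $M-1$ and $M+1$ are.

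We show that both statements fail for least squares, and we determine all the thresholds that can occur. Throughout, gradients are exact, the learning rate is constant, the smoothness constant is $L$, and the momentum $\beta$ and the range $M\le N$ are fixed. Our contributions are:

- Limits valid for every least-squares problem. Each stability threshold lies between constant multiples of $1/(KL)$ and $K/L$. At $M=1$ it is at most $2(1+\beta)/L$.
- A construction that isolates any one GA step $M_0$. Its threshold is $O(1/(KL))$ at $M_0$ and $\Omega(1/L)$ at every other $M\le N$.
- An exact characterization: when the split size is free, the ceiling at $M=1$ is the only constraint on the thresholds. For thresholds up to that ceiling, which covers the learning rates analyzed in [1], our split size has the optimal order.
- Consequences for learning-rate rules, such as linear scaling, and for separately tuned learning rates.

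These are worst-case constructions with large constants. We make no claim that typical networks behave this way.

## II. Related Works

### A. Accumulation in Asynchronous Pipelines

PipeDream-2BW [3], PipeTempo [4] and AMDP [5] also combine accumulation with control of staleness. The last two come with convergence bounds, as does the randomized pipeline model of Ilin and Richtárik [6]. These are guarantees over classes of objectives. We know of no earlier result that determines how the GA step can affect an individual problem.

### B. Stability with Delayed Gradients

For one scalar delay, the exact threshold goes back to Levin and May [7] and decreases with the delay. Generating functions and characteristic roots are applied to delayed training in [8]–[10], and we use the same tools.

Mixtures of delays can help. Mitliagkas et al. [11] relate random staleness to momentum. Repnikov et al. [12] weight $k$ past gradients to obtain a stability interval of length $2k$. The closest qualitative precedent for our result is the theory of stability switches [13], in which a delay equation alternately loses and regains stability as its delay grows. Here the delays are dictated by ADL, only the loss can be chosen, and we prescribe the exact threshold at every $M\le N$ simultaneously.

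### C. Techniques from Control and Matrix Analysis

Our limits adapt the numerical-range argument for unequal delays [14] and the conformal-map treatment of gain margins [15]. The construction uses the known exponential sensitivity of a non-normal Toeplitz matrix to a corner entry [16], [17]. The new ingredient is a corner entry whose effect singles out a chosen GA step.

## III. Preliminaries

### A. ADL on Least Squares

Consider $K\ge2$ modules and the loss
$$z_k=z_{k-1}+J_k\theta_k,\qquad f(\theta)=\tfrac12\|z_K\|^2,$$
where $z_0$ is fixed and $[J_1,\dots,J_K]$ has full row rank. This is the form taken by a linearized, overparameterized network under the squared loss. We call it a *problem*.

Every batch returns the exact gradient. The ADL update of [1], with momentum, is
$$\theta_k^{s+1}=\theta_k^s+\beta(\theta_k^s-\theta_k^{s-1})-\frac{\gamma}{M}\sum_{i=0}^{M-1}g_k^{Ms+i-2(K-k)}.\tag{1}$$
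Here $g^t=\nabla f(\theta^{\lfloor t/M\rfloor})$ for $t\ge0$. The pipeline starts empty, so $g^t=0$ for $t<0$ and $\theta^{-1}=\theta^0$. The analysis in [1] takes $\beta=0$, and its experiments take $\beta=0.9$.

For $0\le j<K$, define the *kernels* $\Theta_j=J_{K-j}J_{K-j}^T$. Their sum $H$ is positive definite, and the smoothness constant of $f$ is $L=\|H\|$. Every positive semidefinite family with a positive definite sum defines a problem.

### B. Characteristic Roots

Write $2j=Ma+r$ with $0\le r<M$. Of the $M$ gradients that module $K-j$ accumulates, $M-r$ have staleness $a$ and $r$ have staleness $a+1$. Put
$$\phi_{M,j}(w)=\Big(1-\frac rM\Big)w^a+\frac rM w^{a+1},\qquad P_M(w)=\sum_j\phi_{M,j}(w)\Theta_j,$$
$$F(w)=(1-w)(1-\beta w)I+\gamma wP_M(w).$$
A *root* is a zero of $\det F$. "Disc" and "circle" refer to the unit disc and the unit circle.

**Lemma 1.** *If no root lies in the closed disc, the loss tends to zero geometrically from every initial point. Otherwise it fails to tend to zero from almost every initial point. If a root lies in the open disc, the loss is unbounded from almost every initial point.*

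*Proof.* Let $z^s$ be the output at $\theta^s$. Equation (1) gives
$$\sum_{s\ge0}z^sw^s=(1-\beta w)F(w)^{-1}z^0,$$
which proves the first claim. A root in the closed disc is a pole of the right side unless $z^0$ lies in a proper subspace, and the affine map $\theta^0\mapsto z^0$ is onto. A series with bounded coefficients has no pole in the open disc. If its coefficients tend to zero, it is $o(1/(1-|w|))$, so it has no pole on the circle either. ∎

Let $Y(w)=(1-w)(1-\beta w)/w$ and $y=Y/\gamma$. The roots are the points where $yI+P_M(w)$ is singular. They come in conjugate pairs, so on the circle it suffices to take $w=e^{-i\nu}$ with $0\le\nu\le\pi$. There
$$Y=-(1+\beta)(1-\cos\nu)+i(1-\beta)\sin\nu=i|Y|e^{i\chi},\qquad \tan\chi=\frac{1+\beta}{1-\beta}\tan\frac\nu2,\tag{2}$$
with $0\le\chi\le\pi/2$.

### C. Stability Thresholds

We say that ADL *converges* if no root lies in the closed disc, and define
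$$h_M=\sup\{h:\text{ADL with GA step }M\text{ converges for all }0<\gamma<h\}.$$
The threshold is *sharp* if every $\gamma>h_M$ gives a root in the open disc. In that case ADL converges exactly when $\gamma<h_M$. Without delays, (1) is the heavy-ball method, whose threshold is $\bar h/L$ with
$$\bar h=2(1+\beta).$$

We use three operations on problems.

- Multiplying all kernels by $\lambda>0$ divides all thresholds by $\lambda$.
- A direct sum of problems has the smallest of their thresholds and the largest of their smoothness constants.
- Complex Hermitian kernels are allowed. Replacing each $A+iB$ by $\left(\begin{smallmatrix}A&-B\\B&A\end{smallmatrix}\right)$ gives a real problem with the same $L$ and squares $\det F$.

Constants below depend only on $N$ and $\beta$. We may enlarge $N$, so we assume $N\ge6$ and put $Q=N!$.

## IV. The Proposed Construction

Fix $M_0\le N$. We want an instability at a learning rate of order $1/K$ that occurs only for $M_0$. Such an instability oscillates over about $K$ batches, a scale on which all the GA steps $M\le N$ look nearly alike. We first extract a small signal that distinguishes them, and then amplify it.

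### A. Selecting One GA Step

For $w=e^{-i\nu}$, put $\omega=2K\nu/M$ and $\zeta=i\omega/(2K)$. With $r=2j\bmod M$,
$$\phi_{M,j}(w)=e^{-i\omega j/K}\psi_{M,j}(\zeta),\qquad \psi_{M,j}(\zeta)=\Big(1-\frac rM\Big)e^{r\zeta}+\frac rMe^{-(M-r)\zeta}.$$
Taylor expansion gives
$$\psi_{M,j}(\zeta)=1+A_M(j)\zeta^2+B_M(j)\zeta^3+O(|\zeta|^4),\tag{3}$$
where $A_M(j)=r(M-r)/2$ and $B_M(j)=r(M-r)(2r-M)/6$. These sequences have period $Q$ in $j$. Write $\langle q,\psi\rangle=Q^{-1}\sum_{j=0}^{Q-1}q(j)\psi(j)$.

**Lemma 2.** *There are $m\in\{2,3\}$ and polynomials $\rho_1,\dots,\rho_N$ with the following properties. For each $0<|\zeta_0|\le1$ there is a $Q$-periodic complex sequence $q$, bounded uniformly in $\zeta_0$, such that*
$$\langle q,\psi_{M,\cdot}(\eta\zeta_0)\rangle=\zeta_0^m\big(\rho_M(\eta)+O(|\zeta_0|)\big)\qquad(|\eta|\le2,\ M\le N).$$
*Moreover, $\rho_{M_0}(1)=1$, and $|\rho_M(1)|\le3/4$ whenever $M\ne M_0$ and $\{M,M_0\}\ne\{1,2\}$.*

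*Proof.* See supplementary material A.

The steps $1$ and $2$ both have $\psi\equiv1$. We will separate them using the angle $\chi$ in (2).

### B. Amplifying the Difference

Write $\hat b(\omega)=\int_0^\infty b(x)e^{-i\omega x}dx$ for an integrable function $b$. Let $\ell(x)=\max\{1-x,0\}$. Then $|2\hat\ell|\le2\hat\ell(0)=1$ and $\operatorname{Re}\hat\ell(\omega)=(1-\cos\omega)/\omega^2\ge0$.

Set $\delta=1/500$. Set $\alpha=5\pi/4$ if $M_0=1$, and $\alpha=-\pi/4$ otherwise. The first three choices below do not depend on $K$.

*1) Coupling.* Choose a smooth $b\ge0$ with compact support in $(0,1)$ and integral $8$. Choose $W$ such that $|\hat b(\xi)|\le\delta/2$ for $|\xi|\ge W$.

*2) Phase.* Choose a smooth complex function $p$, with compact support in $(0,1)$, such that
$$|1+\hat p(\xi)+i\tau|\ge5\delta\quad(\xi\in\mathbb R,\ \tau\ge0),\qquad |1+\hat p(\xi)-e^{i\alpha}|\le2\delta\quad(|\xi|\le W).\tag{4}$$
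To see that $p$ exists, consider $\exp(2i\alpha\hat\ell)$. Its modulus is at least $e^{-5\pi/4}$ and its argument lies in $[-\pi/4,5\pi/4]$. Its distance from the ray $-i[0,\infty)$ is therefore at least $e^{-5\pi/4}/\sqrt2>6\delta$.

This function is $1$ plus the transform of the integrable function $\sum_{k\ge1}(2i\alpha)^k\ell^{*k}/k!$. Approximate the latter within $\delta$ in $L^1$ by a smooth $p_0$ with compact support in $(0,\infty)$. Then $p(x)=Rp_0(Rx)$ satisfies (4) for large $R$.

*3) Frequency.* Choose $\Lambda$ with $\Lambda\ell\ge2|p|+2b$. For $\Omega\ge2W+2$, define
$$G(\omega)=1+\Lambda\hat\ell(\omega)+\hat p(\omega-\Omega)+\overline{\hat p(-\omega-\Omega)}.$$
Call $[\Omega-W,\Omega+W]$ the *band*. As $\Omega\to\infty$, we have $G=1+\Lambda\hat\ell+o(1)$ uniformly on $[0,\Omega/2]$, and $G=1+\hat p(\omega-\Omega)+o(1)$ uniformly on $[\Omega/2,\infty)$. We can thus fix $\Omega$ so that
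$$|G(\omega)+i\tau|\ge4\delta,\qquad |\hat b(\omega+\Omega)|\le\delta^2/400\qquad(\omega,\tau\ge0),\tag{5}$$
and so that, on the band,
$$|G(\omega)-e^{i\alpha}|\le3\delta,\qquad |\rho_{M_0}(\omega/\Omega)|\ge0.95,\qquad |\rho_M(\omega/\Omega)|\le0.8.\tag{6}$$
The last inequality is required for $M\ne M_0$ with $\{M,M_0\}\neq\{1,2\}$.

*4) Kernels.* For large $K$, let $n$ be the least odd integer with $n\ge6\ln K$. Take $q$ from Lemma 2 with $\zeta_0=i\Omega/(2K)$. Let $S$ be the $n\times n$ matrix with ones on the superdiagonal, and let $E$ have a single one, in position $(n,1)$. For a small $\sigma\in\mathbb C$ and $x_j=j/K$, put
$$R_j=b(x_j)e^{i\Omega x_j}\big(S+\sigma q(j)E\big),$$
$$\Theta_j=\mathbf 1_{j=0}I+\frac1K\Big[\big(\Lambda\ell(x_j)+2\operatorname{Re}(p(x_j)e^{i\Omega x_j})\big)I+R_j+R_j^*\Big].\tag{7}$$
If $|\sigma|\max|q|\le1$, then $\|R_j\|\le b(x_j)$. Hence $\Theta_j\succeq0$ and $I\preceq H\preceq(1+2\Lambda)I$.

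The $n$ output coordinates form a chain that amplifies oscillations of frequency $\Omega$ exponentially in $n$. The weak link $\sigma qE$ closes the chain into a ring. We will choose $\sigma$ so that the gain around the ring reaches one only for $M_0$.

## V. Convergence Analysis

We begin with the limits that every problem obeys. Let $\bar d=2(K-1)/M$ be the average staleness of the first module.

**Theorem 1.** *For every problem and every $M$,*
$$\min\{\bar h,\ (1-\beta)/\bar d\}\ \le\ Lh_M\ \le\ 4e(\lceil\bar d\rceil+1).$$
*In addition, $Lh_1\le\bar h$.*

*Proof.* See supplementary material B.

The lower bound improves with $M$, so accumulation does improve the guaranteed learning rate. The next theorem shows that one problem can fall to the order of this guarantee at a single GA step.

**Theorem 2.** *There are constants $c_1,C_1>0$ such that, for every $M_0\le N$ and every $K\ge C_1$, some problem with $K$ modules and $L=1$ satisfies*
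$$h_{M_0}\le C_1/K,\qquad h_M\ge c_1\quad(M\le N,\ M\ne M_0),$$
*and its threshold $h_{M_0}$ is sharp.*

*Proof.* See supplementary material C.

Combining these problems gives our main result.

**Theorem 3.** *Let $a_1,\dots,a_N>0$. A problem with $L=1$ and $h_M=a_M$ for all $M\le N$ exists if and only if $a_1\le\bar h$. In that case, write $a_-=\min_M a_M$ and $a_+=\max_M a_M$. For a constant $C$, such a problem exists, with all $N$ thresholds sharp,*

1. *for every $K\ge C/a_-$, if $a_+\le\bar h$;*
2. *for every $K\ge\max\{2,a_+,1/a_-\}^C$, in general.*

*Proof.* See supplementary material D.

By Theorem 1, any such problem has $K=\Omega(\max\{a_+,1/a_-\})$. The split size in the first case is therefore optimal up to a constant factor, and polynomial growth is necessary in the second.

**Corollary 1.** *Fix learning rates $\gamma_1,\dots,\gamma_N\in(0,1]$ and a set $\mathcal S\subseteq\{1,\dots,N\}$. There is a problem with $L=1$ and $K=O(1/\min_M\gamma_M)$ on which ADL with parameters $(M,\gamma_M)$ converges for every $M\in\mathcal S$. For every other $M\le N$, the loss is unbounded from almost every initial point.*

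*Proof.* Apply Theorem 3 with $a_M=2$ for $M\in\mathcal S$ and $a_M=\gamma_M/2$ otherwise. ∎

This covers a common learning rate, as in the analysis of [1], and the linear scaling rule of its experiments. For example, ADL may converge exactly when $M\le N$ is prime.

Tuning does not restore an ordering. Let $w_M(\gamma)$ be a root of smallest modulus, and let $\mathcal T_M$ be the infimum of $M/\ln|w_M(\gamma)|$ over convergent $\gamma$. This is the best asymptotic number of batches needed to reduce the output error by a factor of $e$.

**Corollary 2.** *Let $T_1,\dots,T_N>0$ and $\varepsilon>0$. Some problem with $K=O(\max_MT_M/\min_MT_M)$ has $\mathcal T_M/\mathcal T_{M'}$ within a factor $1+\varepsilon$ of $T_M/T_{M'}$ for all $M,M'\le N$.*

*Proof.* Apply Theorem 3 with $a_M$ proportional to $M/T_M$ and $a_+=1$. Append a scalar problem whose only nonzero kernel is $\Theta_0=\mu$. Its smallest root is $1+\gamma\mu/(1-\beta)+O(\mu^2)$, uniformly for $\gamma\le1$.

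Only $\gamma<a_M$ can converge. For each such $\gamma$, the original roots lie outside the closed disc and do not depend on $\mu$. Hence $\mu\mathcal T_M\to(1-\beta)M/a_M$ as $\mu\to0$, and this limit is proportional to $T_M$. ∎

The analysis in [1] assumes bounded gradients. To meet this assumption, replace $\frac12\|z_K\|^2$ by $\|z_K\|-\frac12$ outside the unit ball. The run is unchanged until the output leaves the ball, so our sharp thresholds then describe local stability. Below a threshold, all sufficiently small initial errors converge. Above it, almost every initial error in the ball leaves the ball.

## VI. Conclusion

For least squares with exact gradients, we determined which finite sequences of stability thresholds ADL can have. Accumulation improves the worst-case guarantee, but on an individual problem the only constraint independent of the split size is $Lh_1\le2(1+\beta)$. For thresholds up to that ceiling and fixed $N$ and $\beta$, every sequence occurs at the smallest possible order of $K$. A theorem that ranks GA steps on a given problem must therefore use more than smoothness, convexity and the staleness schedule. We have not optimized the dependence on $N$, the output dimension, or the exponent in the second case of Theorem 3.

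## Supplementary material A: Proof of Lemma 2

**Independence.** We first show that $1,A_4,\dots,A_N$ are linearly independent. Suppose that $\lambda_0+\sum_{M=4}^N\lambda_MA_M=0$. Evaluation at $j=0$ gives $\lambda_0=0$.

As a function of an integer $x$, with $r=x\bmod M$, the quantity $r(M-r)/2$ has second difference $-1+M\mathbf 1_{M\mid x}$. Therefore
$$A_M(j+1)-2A_M(j)+A_M(j-1)=-4+M I_M(2j),$$
where $I_M(x)=\mathbf 1_{M\mid x-1}+2\cdot\mathbf 1_{M\mid x}+\mathbf 1_{M\mid x+1}$. Thus $\sum_M M\lambda_MI_M(x)$ is constant on the even integers. It vanishes at $x=2$, so it vanishes at all of them.

Suppose that $M$ is the least index with $\lambda_M\ne0$. Factor $Q=Q'Q''$, where $Q'$ contains the full powers in $Q$ of the primes dividing $M$. By the Chinese remainder theorem, choose
$$x\equiv2\pmod{Q''},\qquad x\equiv\begin{cases}M&M\text{ even}\\M+1&M\text{ odd}\end{cases}\pmod{Q'}.$$
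Then $x$ is even. One of $x-1,x,x+1$ has greatest common divisor $M$ with $Q$: it is $x$ for even $M$ and $x-1$ for odd $M$. The other two are coprime to $Q'$ and have greatest common divisor at most $3$ with $Q''$.

So an index $M'\in[4,N]$ has $I_{M'}(x)\ne0$ exactly when it divides $M$. By minimality, the sum equals $M\lambda_MI_M(x)\ne0$, a contradiction.

**Choice of $q$.** By independence, we may prescribe $\langle q,1\rangle$ and $\langle q,A_M\rangle$ for $4\le M\le N$, and bounded values give a bounded $q$. Direct evaluation gives
$$A_1=A_2=B_1=B_2=0,\qquad A_6=4A_3,\qquad B_6=-8B_3\ne0.$$
Every $A_M$ is even in $j$, and every $B_M$ is odd. We apply (3) in three cases.

*Case $M_0\ge4$.* Take $m=2$, $\langle q,1\rangle=0$, and $\langle q,A_M\rangle=\mathbf 1_{M=M_0}$ for $M\ge4$. Then $\rho_{M_0}=\eta^2$. The other polynomials vanish, except that $\rho_3=\eta^2/4$ when $M_0=6$.

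*Case $M_0\le2$.* Take $m=2$, $\langle q,1\rangle=\zeta_0^2$, and $\langle q,A_M\rangle=-1$ for $M\ge4$. Then $\rho_1=\rho_2=1$, $\rho_3=1-\eta^2/4$, and $\rho_M=1-\eta^2$ for $M\ge4$.

*Case $M_0=3$.* Take $m=3$ and $q=q_1+\zeta_0q_2$. Let $q_1$ be the multiple of $B_3$ with $\langle q_1,B_3\rangle=1/3$. Being odd, it annihilates $1$ and all the $A_M$. Choose $q_2$ with $\langle q_2,1\rangle=0$ and $\langle q_2,A_M\rangle=-\langle q_1,B_M\rangle$ for $M\ge4$. Then $\langle q_2,A_3\rangle=\frac14\langle q_2,A_6\rangle=\frac23$, so
$$\rho_1=\rho_2=0,\qquad \rho_3=\frac{\eta^3+2\eta^2}{3},\qquad \rho_M=\langle q_1,B_M\rangle(\eta^3-\eta^2)\quad(M\ge4).$$

In each case, the values at $\eta=1$ are as claimed. ∎

## Supplementary material B: Proof of Theorem 1

**Lower bound.** Suppose that $e^{-i\nu}$ is a root, with unit null vector $v$. Put $p_j=v^*\Theta_jv\ge0$, so that $0<\sum_jp_j\le L$. Then
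$$Y/\gamma=-\sum_jp_j\phi_{M,j}(e^{-i\nu}).\tag{8}$$
This is impossible for $\nu=0$. For $\nu=\pi$, it implies $\gamma L\ge\bar h$. For $0<\nu<\pi$, the inequality $|\sin a\nu|\le a\sin\nu$ for integers $a\ge0$ gives $|\operatorname{Im}\phi_{M,j}|\le(2j/M)\sin\nu$. Taking imaginary parts in (8) then yields $1-\beta\le\gamma L\bar d$.

Hence no root lies on the circle when $\gamma L<\min\{\bar h,(1-\beta)/\bar d\}$. The same holds for the kernels $s\Theta_j+(1-s)\mathbf 1_{j=0}H$ with $0\le s\le1$. By the argument principle, the number of roots in the disc is independent of $s$. At $s=0$ it is zero, because the heavy-ball method converges for $\gamma L<\bar h$.

**The case $M=1$.** All delays are even, so $F(-1)=\bar hI-\gamma H$. For real $w$, the matrix $F(w)$ is Hermitian, and $F(0)=I$. If $\gamma L\ge\bar h$, its smallest eigenvalue vanishes somewhere in $[-1,0)$. Thus $Lh_1\le\bar h$.

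**Upper bound.** Let $\gamma<h_M$. The matrix $B(w)=\gamma P_M(w)/Y(w)$ is holomorphic in the open disc, with $B(0)=0$. Its spectrum avoids $(-\infty,-1]$, since an eigenvalue there would give a root for some learning rate at most $\gamma$.

The map $k(x)=4x/(1-x)^2$ takes the open disc conformally onto $\mathbb C\setminus(-\infty,-1]$. So $Z(w)=k^{-1}(B(w))$ is holomorphic, vanishes at $0$, and has its spectrum in the disc. If the matrices have size $n$, the Schwarz lemma gives
$$|\operatorname{tr}Z(w)^m|\le n|w|^m\qquad(m\ge1).$$
For $x\in(0,1)$, the matrix $Z(x)$ is positive semidefinite. Letting $m\to\infty$ shows that $\|Z(x)\|\le x$, and hence $\|B(x)\|\le k(x)$.

With $d=\lceil\bar d\rceil$, we also have $B(x)\succeq\gamma x^{d+1}H/(1-x)$. Therefore $\gamma L\le4/(x^d(1-x))$. Choosing $x=d/(d+1)$ gives $\gamma L\le4e(d+1)$. ∎

## Supplementary material C: Proof of Theorem 2

We use the kernels (7), with $K$ sufficiently large throughout.

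**Step 1: The determinant.** At $w=e^{-i\nu}$, the matrix $P_M$ has a constant diagonal $g$, superdiagonal $u$ and subdiagonal $v$. Its only other entries are $\sigma c$ in position $(n,1)$ and $\bar\sigma c'$ in position $(1,n)$. None of $g,u,v,c,c'$ depends on $\sigma$, and $c,c'=O(1)$.

By (3) and the error bound for a Riemann sum, $g,u,v$ differ from
$$G(\omega),\qquad\hat b(\omega-\Omega),\qquad\hat b(\omega+\Omega),$$
respectively, by $O(\nu+1/K)$. Fix a small constant $\nu_0$ such that, for $\nu\le\nu_0$ and large $K$, these errors are at most $\delta^2/400$ and $\chi\sup|G|\le\delta$.

By (8), a root on the circle requires $|Y|\le\gamma L$. So there is a constant $c_0>0$ such that, for $\gamma\le c_0$, every root $e^{-i\nu}$ with $0\le\nu\le\pi$ has $\nu\le\nu_0$.

From now on let $0\le\nu\le\nu_0$. Write $y=i\tau e^{i\chi}$ and allow any $\tau\ge0$; the learning rate $\gamma$ corresponds to $\tau=|Y|/\gamma$. By (5),
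$$|y+g|\ge2\delta,\qquad |u|\le9,\qquad |v|\le\delta,\qquad |uv|\le\delta^2/16.$$

Let $D_k$ be the determinant of the $k\times k$ tridiagonal matrix with entries $y+g,u,v$, and let $D_0=1$. The ratios $\Delta_k=D_k/D_{k-1}$ satisfy
$$\Delta_1=y+g,\qquad \Delta_k=y+g-uv/\Delta_{k-1}.\tag{9}$$
By induction, $|\Delta_k|\ge\delta$. The standard formula for a tridiagonal Toeplitz matrix also gives
$$D_n=\prod_{k=1}^n(y+\lambda_k),\qquad \lambda_k=g+2\sqrt{uv}\cos\frac{k\pi}{n+1},\qquad |\lambda_k-G(\omega)|\le\delta.$$

Since $n$ is odd, expanding the full determinant in its corner entries gives
$$\frac{\det(yI+P_M)}{D_n}=1+\sigma X_M+\bar\sigma X'-|\sigma|^2X'',\qquad X_M=\frac{c\,u^{n-1}}{D_n},\tag{10}$$
where $X'=c'v^{n-1}/D_n$ and $X''=cc'D_{n-2}/D_n$. Both $X'$ and $X''$ are $O(1)$. So is $X_M$ wherever $|u|\le\delta$.

**Step 2: The peak gain.** Let $X_M^*$ be the supremum of $|X_M|$ over $0\le\nu\le\nu_0$ and $\tau\ge0$. It is attained, because $X_M\to0$ uniformly as $\tau\to\infty$. We have
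$$c=\frac1K\sum_jb(x_j)e^{i(\Omega-\omega)x_j}\,q(j)\psi_{M,j}(\zeta).$$
Split the periodic sequence $q\psi$ into its mean and a part of mean zero. The latter is the fourth difference of a bounded periodic sequence. For $\omega$ in the band, four summations by parts show that it contributes $O(K^{-4})$. Lemma 2 now gives
$$c=\zeta_0^m\big(\hat b(\omega-\Omega)\rho_M(\omega/\Omega)+O(1/K)\big)\quad\text{on the band}.\tag{11}$$

For $M=M_0$, $\omega=\Omega$ and $\tau=0$, we have $|c|\ge K^{-3}$, $|u|\ge7$ and $|\lambda_k|\le2$. Therefore
$$X_{M_0}^*\ge K^{-3}\,7^{n-1}2^{-n}\ge K^2.\tag{12}$$

Consider a maximizer for any $M$ with $X_M^*>K$. There $|u|>\delta$, so $|\hat b(\omega-\Omega)|>\delta/2$ and $\omega$ is in the band. In particular, $\nu$ and $\chi$ are $O(1/K)$. By (6), every $\lambda_ke^{-i\chi}$ lies within $0.1$ of $e^{i\alpha}$. Also,
$$|y+\lambda_k|^2=\tau^2+|\lambda_k|^2+2\tau\operatorname{Im}(\lambda_ke^{-i\chi}).\tag{13}$$
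Because $\operatorname{Im}e^{i\alpha}=-1/\sqrt2$, this is strictly decreasing in $\tau$ on $[0,1/2]$. For $\tau\ge11$, we have $|y+\lambda_k|\ge|u|$ and $X_M=O(1)$. So the maximizer has $1/2\le\tau\le11$, and it corresponds to a learning rate $\gamma=|Y|/\tau=O(1/K)$.

**Step 3: The peak is highest at $M_0$.** We claim that, for a constant $c_2>0$,
$$X_{M_0}^*\ge(1+c_2/K)X_M^*\qquad(M\ne M_0).\tag{14}$$
By (12), we may assume $X_M^*>K$. Take a maximizer $(\omega,\tau)$ for $M$, and evaluate $X_{M_0}$ at the same pair.

Suppose first that $\{M,M_0\}\ne\{1,2\}$. The two sets of values $y,g,u,v$ differ by $O(1/K)$. Since $|uv|/\delta^2\le1/16$, induction in (9) shows that the two values of $\Delta_k$ differ by $O(1/K)$, uniformly in $k$. Thus the two values of $u^{n-1}/D_n$ have ratio $1+O(n/K)=1+o(1)$. By (6) and (11), the value of $|c|$ for $M$ is at most $0.9$ times its value for $M_0$. This proves (14).

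Now suppose that $\{M,M_0\}=\{1,2\}$. At a given $\omega$, both steps have $\phi_{M,j}=e^{-i\omega j/K}$, so $u,c,\lambda_k$ agree exactly. Only $\chi$ differs. By (2), it is larger for step $2$ by at least a constant multiple of $1/K$.

The derivative of (13) with respect to $\chi$ is $-2\tau\operatorname{Re}(\lambda_ke^{-i\chi})$. Between the two angles, this is at most $-1/2$ when $\alpha=-\pi/4$, and at least $1/2$ when $\alpha=5\pi/4$. In both cases every factor $|y+\lambda_k|$ is smaller for $M_0$, by a relative amount at least a constant multiple of $1/K$. This again proves (14).

**Step 4: Closing the ring.** Put
$$\sigma_0=\frac{1+c_2/(2K)}{X_{M_0}^*}=O(K^{-2}).$$
For $|\sigma|\le\sigma_0$, the kernels are positive semidefinite and the last two terms in (10) are $O(K^{-2})$. If $M\ne M_0$, then (14) gives $|\sigma X_M|\le1-c_2/(4K)$. Hence no root lies on the circle for any $\gamma\le c_0$. ADL converges for small $\gamma$ by Theorem 1, so by the argument principle it converges for all $\gamma\le c_0$.

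At the maximizer for $M_0$, consider the map
$$\sigma\longmapsto-\big(1+\bar\sigma X'-|\sigma|^2X''\big)/X_{M_0}.$$
It sends $\{|\sigma|\le\sigma_0\}$ into its interior. By Brouwer's theorem it has a fixed point. This gives a root on the circle at a learning rate $O(1/K)$.

Moreover, any root on the circle for $M_0$, with $\gamma\le c_0$ and $|\sigma|<\sigma_0$, can be moved into the open disc by an arbitrarily small change of $\sigma$, at the same $\gamma$. Indeed, (10) forces $|X_{M_0}|\ge1/(2\sigma_0)$ at that root or its conjugate. The derivative of (10) in $\sigma$, viewed as a real-linear map, is then invertible. By the implicit function theorem, every nearby $w$ is a root for some nearby $\sigma$.

**Step 5: Sharpness.** Let $\gamma^*(\sigma)$ be the infimum of the learning rates for which $M_0$ has a root in the open disc. It is positive by Theorem 1. It is upper semicontinuous because such roots persist under perturbation. By Step 4, for a suitable constant $C_2$, the open set
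$$\{\sigma:|\sigma|<\sigma_0,\ \gamma^*(\sigma)<C_2/K\}$$
is nonempty. By Baire's theorem, it contains a point of continuity of $\gamma^*$. Fix $\sigma$ to be such a point.

ADL with step $M_0$ then converges for every $\gamma<\gamma^*$. Otherwise there would be a root on the circle, and moving it inside as in Step 4 would contradict continuity.

The set of learning rates with a root in the open disc is open and semialgebraic, so it is a finite union of open intervals. It therefore contains $(\gamma^*,\kappa^2\gamma^*)$ for some $\kappa>1$. It also contains all large $\gamma$. To see this, note that $\det F(0)=1$ and that $\det F$ has degree at most some $D$ independent of $\gamma$. Without roots in the open disc, we would have $\gamma^n\det H=\det F(1)\le2^D$.

Take the direct sum of copies of the problem scaled by $1,\kappa^{-1},\kappa^{-2},\dots$. Their intervals of divergence overlap, and the first copy handles all large $\gamma$. Finitely many copies thus give a root in the open disc for every $\gamma>\gamma^*$. The sum has the sharp threshold $h_{M_0}=\gamma^*<C_2/K$, and $h_M\ge c_0$ for the other $M\le N$. Dividing its kernels by $L\in[1,1+2\Lambda]$ completes the proof. ∎

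## Supplementary material D: Proof of Theorem 3

Necessity of $a_1\le\bar h$ is part of Theorem 1. For sufficiency, we need one block that fixes $L=1$ without lowering any target threshold.

**Lemma 3.** *For every $h\ge2$, there is a problem with scalar kernels, $L=1$ and $K\le h^{O(1)}$, such that $h_1=\bar h$ and $h_M\ge h$ for $2\le M\le N$.*

*Proof.* We choose weights on one period and repeat them under a slowly decaying envelope.

*Weights.* We construct a probability vector $(p_j)_{0\le j<Q}$ such that $\Pi_M=\sum_jp_j\phi_{M,j}$ satisfies:

- (a) $\Pi_M(-1)<0$ for $2\le M\le N$;
- (b) $\Pi_M(w)/Y(w)\notin\mathbb R$ for all $M\le N$ and all nonreal $w$ with $w^{2Q/M}=1$.

Let $Q_o$ be the odd part of $Q$, and let $\mathcal J=\{j\bmod Q:2j\equiv1\pmod{Q_o}\}$. Recall that $\phi_{M,j}(-1)=(-1)^a(1-2r/M)$. For odd $M\ge3$ and $j\in\mathcal J$, we have $r=1$ and $a$ odd, so this value is negative. For even $M$, the shift $j\mapsto j+Q_oM/2$ preserves $\mathcal J$ and reverses the sign. The values then sum to zero both over $\mathcal J$ and over a full period.

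Since $\phi_{M,0}=1$, the weights $\mathbf 1_{j\in\mathcal J}+\varepsilon\mathbf 1_{j\ne0}$ satisfy (a) for small $\varepsilon>0$. Condition (b) excludes finitely many hyperplanes. These are proper because, by (2), the point mass at $j=0$ satisfies (b). A small positive perturbation, followed by normalization, gives both conditions.

*Envelope.* Let $k_0$ be a large integer, $\kappa=1+1/k_0$ and $m\ge k_0$. Define
$$U_k(x)=2^{-k}\sum_{i=0}^{2^k-1}x^i,\qquad V(x)=\frac{\sum_{k=1}^m\kappa^kU_k(x)}{\sum_{k=1}^m\kappa^k}.$$
On the circle,
$$|U_k-1|\le2^{k-1}|1-x|,\qquad |U_k|\le\frac{2^{1-k}}{|1-x|},\qquad |U_k|\le\frac{|1+x|}{2}.\tag{15}$$

Call $x$ *near* if $|1-x|\le2^{-k_0}$. In that case, let $l\le m$ be largest with $|1-x|\le2^{-l}$. By (15), the numerator of $V$ differs from $\sum_{k=1}^l\kappa^k\ge k_0\kappa^l/e$ by at most $13\kappa^l$. So $V(x)\ne0$ and $\arg V(x)=O(1/k_0)$, uniformly in $m$. If $x$ is not near, then (15) gives $|V(x)|\le6\cdot2^{k_0}\kappa^{-m}$.

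*The problem.* Let $\Theta_{j+Qi}$ be $p_j$ times the coefficient of $x^i$ in $V$. Then $L=1$, $K=Q2^m$, and
$$P_M(w)=\Pi_M(w)V(x),\qquad x=w^{2Q/M}.$$
A root on the circle must have $w\ne1$ and $P_M(w)/Y(w)=-1/\gamma$.

If $x$ is near, then $w$ lies within $O(2^{-k_0})$ of some $w_0$ with $w_0^{2Q/M}=1$. Unless $(M,w_0)=(1,-1)$, the argument of $\Pi_M/Y$ stays a fixed distance from $\pi$ around $w_0$. This follows from (b) for nonreal $w_0$, from (a) and $Y(-1)<0$ for $w_0=-1$, and from (2) and $\Pi_M(1)=1$ for $w_0=1$. A sufficiently large constant $k_0$ excludes all these roots, for every $\gamma$.

In the exceptional case, write $w=-e^{i\eta}$ with $|Q\eta|\le1$. By (15) and (2),
$$|P_1(w)|\le\cos(Q\eta)\le\frac{1+\cos\eta}{2}\le\frac{|Y(w)|}{\bar h}.$$
This excludes a root for $\gamma<\bar h$.

If $x$ is not near, then $|Y(w)|$ is bounded below by a positive constant, so $|P_M/Y|=O(\kappa^{-m})$. Some $m=O(\log h)$ makes this less than $1/\max\{h,\bar h\}$.

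Thus no root lies on the circle in the required ranges of $\gamma$. Theorem 1 and the argument principle prove the lemma. ∎

**Assembly.** For each $M_0\le N$, take the problem of Theorem 2 and multiply its kernels by $\lambda=h_{M_0}/a_{M_0}\le C_1/(Ka_-)$. Its threshold at $M_0$ becomes $a_{M_0}$ and remains sharp. If
$$K\ge C_1\max\Big\{1,\ \frac1{a_-},\ \frac{a_+}{c_1a_-}\Big\},\tag{16}$$
its smoothness constant is $\lambda\le1$, and its other thresholds for $M\le N$ are at least $c_1/\lambda\ge a_+$.

Take the direct sum of these $N$ problems and one further block.

- If $a_+\le\bar h$, use the scalar problem whose only nonzero kernel is $\Theta_0=1$. All its thresholds equal $\bar h$. In this case (16) holds for $K\ge C/a_-$.
- Otherwise use Lemma 3 with $h=a_+$, padding with zero kernels to reach $K$ modules. Its size requirement and (16) both hold for $K\ge\max\{2,a_+,1/a_-\}^C$.

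The direct sum has $L=1$ and the sharp threshold $h_M=a_M$ for every $M\le N$. ∎
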